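# Subgoal Options Give Asymptotically Smallest Self-Predictive Abstractions for Generic, Finely Resolved Rewards in Large Sparse MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical reinforcement learning methods often choose subgoals first and then build an abstract state space around them. This paper compares that design with arbitrary alternatives. An abstraction is any $K$-valued, possibly random function of the history that determines the reward to within $1/N$ and has a model predicting its own next value. Its error is the mean total variation error of this prediction under uniformly random actions. We consider randomly perturbed rewards in MDPs with bounded branching whose stationary distribution is spread over many more than $K$ states. For large $N$, the least error attainable with about $N^M$ abstract states equals, up to a vanishing term, the least rate of switching between options that are each confined to $M$ states. The optimal options are independent of the task and are given by a linear program. A second formula gives the optimum for abstractions without memory. In a large planar grid world with sufficiently fine reward resolution, error $\epsilon$ requires $(\pi+o(1))\epsilon^{-1}\log N$ bits of abstract state, against $\Theta(\epsilon^{-2}\log N)$ without memory.

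**Index Terms**—Reinforcement Learning, Markov Decision Process, State Abstraction, Options.

## I. INTRODUCTION

An agent in a large environment needs a model that is smaller than the environment. State abstraction obtains one by merging situations that have similar rewards and similar consequences. Temporal abstraction divides behavior into extended activities, or options [2], that end at subgoals.

Asadi and Huber [1] proposed that the second should be used to construct the first. Their method fixes subgoals and options before the new task is known, forms abstract states from them, and refines these once the reward is available. This raises a basic question. Could a representation tailored to the task, with no hierarchy and no subgoals, be much smaller at the same accuracy?

We show that for generic tasks it cannot, to leading order in the number of bits. The result assumes bounded branching, independently perturbed real rewards that must be reproduced to a fine tolerance $1/N$, and a state space much larger than the abstraction. Errors are averaged under uniformly random actions. The competing representation may depend on the task, use the entire history, and randomize.

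The optimum is governed by one function of the dynamics. Let $P$ be the transition matrix under random actions and $\mu$ a stationary distribution. Define

$$
\omega(M)=\min\Big\{\tfrac12\sum_i\|x_i-x_iP\|_1\;:\;\sum_i x_i=\mu,\ \ x_i\ge0,\ \ |\operatorname{supp}x_i|\le M\Big\}. \tag{1}
$$

Each measure $x_i$ describes an option, and the objective is the frequency with which options terminate. Under the assumptions above we prove the following.

- The least error of any abstraction with about $N^M$ states is $\omega(M)$, up to a small additive term. A two-level hierarchy with task-independent subgoals attains it (Theorem 1).
- Without memory, the least error is the least frequency of "doorway" transitions whose removal lets every state reach at most $M$ states (Theorem 2).
- The first optimum is a linear program, while computing the second is NP-hard (Theorem 3).
- Memory replaces $\epsilon^{-2}$ by $\epsilon^{-1}$ in the number of bits needed for a planar grid. On expanders, for suitable $N$, it reduces $n^{1-o(1)}$ abstract states to $n^{o(1)}$, where $n$ is the number of states (Section VI).

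## II. MARKOV DECISION PROCESS

A Markov decision process (MDP) has a set $S$ of $n$ states, a finite action set $A$, and transition probabilities $P(s'|s,a)$. We assume *branching at most* $b$, where $b\ge2$: at each state, at most $b$ pairs $(a,s')$ have positive probability. In-degrees are unrestricted and the dynamics need not be reversible. A *task* is a reward function $r:S\to[0,1]$.

Actions are chosen uniformly at random, which gives the matrix $P(s'|s)=|A|^{-1}\sum_aP(s'|s,a)$. The case of one action covers the chain of any fixed stationary policy. Fix a stationary distribution $\mu$ and discard the states of measure zero. The trajectory $S_1,A_1,S_2,\dots$ starts from $S_1\sim\mu$.

Measures are row vectors, $\mathrm{TV}$ is total variation distance, $y_+=\max(y,0)$, and $\log$ has base 2.

## III. ABSTRACT MODELS

**Definition 1** An *abstraction* with $K$ states and resolution $N$ consists of rewards $\bar r(z)$ and transition probabilities $\bar P(z'|z,a)$ on $\{1,\dots,K\}$, together with an encoder. The encoder draws $Z_t$ from a distribution that may depend in any way on $(S_u,Z_u,A_u)_{u<t}$ and $S_t$. We require that almost surely

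$$|\bar r(Z_t)-r(S_t)|\le 1/N .$$

With $H_t=(S_1,Z_1,A_1,\dots,S_t,Z_t)$, the *error* is

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\epsilon_t,\qquad
\epsilon_t=E\,\mathrm{TV}\big(\mathrm{Law}(Z_{t+1}\mid H_t,A_t),\ \bar P(\cdot|Z_t,A_t)\big).
$$

The abstraction is *memoryless* if $Z_t$ is drawn from a fixed distribution $e_{S_t}$. It is a *partition* if every $e_s$ is a point mass.

This is an averaged form of the approximate information state of Subramanian et al. [3], also called a self-predictive representation [4]. It includes the approximately stable partitions for primitive actions used in [1], [5]. Indeed, suppose that within each block the rewards differ by at most $1/N$ and the one-step probabilities of entering any block differ by at most $\delta$. Using one member of each block as the model then gives error at most $b\delta$.

## IV. RELATED WORK

### A. Temporal Abstraction

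Options are due to Sutton, Precup and Singh [2], and Harb et al. [6] learn them by penalizing switches. The idea that a higher level should change only when prediction fails appears in Schmidhuber's history compression [7], in event segmentation theory [8], and in recurrent models with sparsely changing states [9]. These works propose such an organization. Theorem 1 gives conditions under which no other organization is substantially smaller.

### B. Subgoal Discovery

Subgoals have been identified from visit statistics [1], [10], graph cuts [11], and description length [12]. Jinnai et al. [13] show that choosing options to minimize planning time is NP-hard. Wen et al. [14] prove benefits of hierarchy when an MDP consists of repeated pieces with few exits. The lower bounds here range over representations with no assumed structure.

### C. Approaches to Model Reduction

Dean, Givan and Leach [5] introduced approximately homogeneous partitions. Minimizing approximate quotients is NP-hard [15], [16]. Hutter [17] obtains value-based aggregations whose size is independent of $n$, but these need not predict their own transitions. Abel et al. [18] and Rosas [19] select abstractions by rate–distortion objectives. We know of no earlier formula for the optimal size of a self-predictive abstraction in terms of the dynamics.

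The doorway quantity of Theorem 2 is a weighted edge version of the segregators of Paul et al. [20]. For undirected graphs it is closely related to hyperfiniteness, where describing a graph by the types of its small pieces is standard [21]. Lovász [22] studies fractional partitions into small sets, which charge each set for its boundary, whereas (1) charges a measure for its failure to be stationary. Backhausz and Szegedy [23] use entropy to show that random regular graphs do not approximately cover bounded weighted graphs. That is the closest precedent for our lower bounds.

## V. HIERARCHICAL ACTIONS AND STATE SPACE CONSTRUCTION

Throughout, $M$, $N$ and $\ell$ are positive integers with

$$\ell\ge\max\{4,\,b,\,M+1\}.$$

The parameter $\ell$ controls the slack in the bounds. The upper bounds hold for all tasks. The lower bounds use the following assumption.

**Assumption G** The rewards $r(s)$ are independent, each with density at most $\ell$ on $[0,1]$, and $\max_s\mu(s)\le N^{-(M+1)}$.

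For example, one may take any task and redraw each reward uniformly from a subinterval of $[0,1]$ of length $1/\ell$ that contains it.

### A. Subgoals and Options

Take a decomposition $\mu=\sum_ix_i$ as in (1), and call $U_i=\operatorname{supp}x_i$ a *room*. Rooms may overlap. Option $i$ takes random actions, so only its initiation and termination are designed. On arriving at $s'$ it continues with probability

$$\kappa_i(s')=\min\{1,\ x_i(s')/(x_iP)(s')\},$$

taken to be zero if the denominator vanishes. Its subgoals are the states where $x_iP$ exceeds $x_i$. When it terminates at $s'$, the next option $j$ is chosen with probability proportional to $(x_j-x_jP)_+(s')$.

This first phase does not use the task. The second phase attaches to each room a *map* that records its rounded rewards and internal transitions but omits the identities of its states. The abstract state is the map of the active room together with the agent's position on it.

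**Theorem 1**

(a) *For every task, the options of an optimal decomposition in (1) give an abstraction with*
$$K\le(N\ell^{4b})^M\quad\text{and error at most}\quad\omega(M)+b/\ell .$$

(b) *Under Assumption G, with probability at least $1-1/\ell$ over the task, every abstraction with*
$$K\le(N/\ell^{13})^{M+1}\quad\text{has error at least}\quad\omega(M)-4/\ell .$$

**Proof:** See appendix.

In (b) the abstraction may be chosen after the task is drawn. When $\log N\gg b\log\ell$, the theorem says that $(1+o(1))M\log N$ bits attain $\omega(M)$ up to the slack, and that improving on it by more than the slack takes $(1-o(1))(M+1)\log N$ bits. When $N\ge\ell^{4bM+13(M+1)}$ the two ranges of $K$ meet. For every $K$ between the two thresholds, the optimal error is then $\omega(M)\pm O(b/\ell)$.

The proof of (b) extracts a hierarchy from the given abstraction. It finds rooms of at most $M$ states that change only when prediction fails, apart from additional changes of frequency at most $4/\ell$.

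*1) Example:* Consider simple random walk on a long cycle, with $M$ odd. Disjoint arcs of $M$ states are left at rate about $1/M$. An option whose room is centered at its starting state lasts $(M+1)^2/4$ steps on average. The corresponding measures $x_i$ are overlapping tent functions, and the switching rate is $4/(M+1)^2$.

### B. State Space Partitioning Without Memory

A partition cannot remember where the current room was entered, so its boundaries must be fixed in the environment.

**Definition 2** For a set $D\subseteq S\times S$ of *doorways*, let $Q(D)=\sum_{(s,s')\in D}\mu(s)P(s'|s)$. Let $U_D(s)$ be the set of states reachable from $s$, including $s$, by positive-probability transitions outside $D$. Put

$$\rho(M)=\min\{Q(D):|U_D(s)|\le M\text{ for all }s\}.$$

**Theorem 2**

(a) *For every task there is a partition with $K\le(N\ell^{4b})^M$ and error at most $\rho(M)+b/\ell$.*

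(b) *Under Assumption G, with probability at least $1-1/\ell$, every memoryless abstraction with $K\le(N/\ell^{13})^{M+1}$ has error at least $\rho(M)-(b+4)/\ell$.*

**Proof:** See appendix.

In this regime, therefore, a randomized encoder gains nothing over a partition to leading order.

*1) Example:* Doorways are directed and need not separate the graph into small components. Suppose the states form $L$ layers that are visited cyclically. Declaring the transitions out of one layer to be doorways gives $\rho(b^L)\le1/L$, even if consecutive layers are joined by expanders.

### C. Computing the Hierarchy

**Theorem 3** *Given $P$ and $\mu$, an optimal decomposition in (1) can be found by a linear program of size polynomial in $n$ and $(b+1)^M$. Computing $\rho(3)$ is NP-hard, even for symmetric $P$ with $b=4$.*

**Proof:** See appendix.

The size of the program is thus polynomial in $n$ and in the bound on $K$ in Theorem 1(a). It is solved once for all tasks.

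## VI. RESULTS IN SPECIFIC DOMAINS

Let $\tau(M)$ be the largest expected time to leave a set of at most $M$ states, over all such sets and starting states. The *flow* out of a set $W$ is $\sum_{s\in W,\,s'\notin W}P(s'|s)$.

**Theorem 4**

(a) *In every MDP, $\omega(M)\le\rho(M)$. If $M\ge b$, then $\omega(M)\le1/\lfloor\log_bM\rfloor$.*

(b) *Let $P$ be symmetric and $\mu$ uniform. Suppose every nonempty $W$ with $|W|\le M$ has flow at least $c|W|^{1-\beta}$, where $0<c\le1$ and $0\le\beta\le1$. Then*
$$\rho(M)\ge \frac{c}{2M^{\beta}},\qquad \frac1{\omega(M)}\le\tau(M)\le\frac{12}{c^2}\sum_{j=0}^{\lfloor\log M\rfloor}4^{\beta j}.$$

(c) *For simple random walk on a torus of fixed dimension $h$ and side greater than $M+1$,*
$$\rho(M)=\Theta(M^{-1/h}),\qquad\omega(M)=1/\tau(M)=\Theta(M^{-2/h}).$$
*If $h=2$, then $\omega(M)=(\pi+o(1))/M$ as $M\to\infty$.*

**Proof:** See appendix.

In the two corollaries below, the rewards are independent and uniform on $[0,1]$.

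### A. A Stochastic Grid World

Take the four navigation actions of [1] on a two-dimensional torus without obstacles. Each succeeds with probability $1/2$ and slips to either side with probability $1/4$. Then $b=12$ and $P$ is simple random walk.

**Corollary 1** *Let $\epsilon\to0$ with $\log N/\log(1/\epsilon)\to\infty$ and $n\ge N^{\lceil\epsilon^{-3}\rceil}$. With probability tending to one, the least $\log K$ permitting error $\epsilon$ is*
$$(\pi+o(1))\,\epsilon^{-1}\log N .$$
*For memoryless abstractions it is $\Theta(\epsilon^{-2}\log N)$.*

**Proof:** Take $\ell=\lceil\epsilon^{-3}\rceil$ in Theorems 1 and 2 and use Theorem 4(c). The relevant values of $M$ are $O(\epsilon^{-2})$, the slack is $O(\epsilon^3)$, and $\log\ell=o(\log N)$. □

### B. A Domain Without Bottlenecks

**Corollary 2** *Fix $b$, $c\in(0,1]$ and $0<\epsilon<c/2$. Let $P$ be symmetric, with flow at least $c|W|$ whenever $|W|\le n/2$. Let $n\to\infty$ with $\log\log n\ll\log N\ll\log n$. With probability tending to one, memoryless abstractions of error at most $\epsilon$ need $n^{1-o(1)}$ states. With options, $n^{o(1)}$ states suffice.*

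**Proof:** For the lower bound use Theorems 2(b) and 4(b) with $\beta=0$, $\ell=\lceil\log n\rceil$ and $M+1=\lfloor\log n/\log N\rfloor$. For the upper bound use Theorems 1(a) and 4(a) with $M=b^{\lceil2/\epsilon\rceil}$ and a sufficiently large constant $\ell$. □

## VII. CONCLUSION

For generic, finely resolved rewards in a large MDP with bounded branching, choosing subgoals before seeing the task costs nothing to leading order in the number of bits. The smallest self-predictive abstraction can be taken to consist of the map of an option's room and a position on that map. Its error is the frequency of subgoal events. The difference between $\rho$ and $\omega$ measures what remembering the active option adds to state space partitioning.

These results concern representation size and prediction error under a fixed behavior. They do not bound learning time. The lower bounds also do not cover tasks with a single goal state or other highly structured rewards, which can have smaller abstractions.

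## APPENDIX

Put $k=M+1$, so that $2\le k\le\ell$. A *patch at* $s$ is a sequence of distinct states $v_1=s,v_2,\dots,v_k$ in which each $v_i$, $i\ge2$, satisfies $P(v_i|v_j)\ge\ell^{-4}$ for some $j<i$. There are at most $(kb)^{k-1}\le\ell^{2k}$ patches at $s$. A vector $y\in\mathbb R^k$ *matches* $s$ if some patch at $s$ has $|r(v_i)-y_i|\le1/N$ for all $i$.

The first lemma says that $K$ abstract states are too few to guess $k$ nearby rewards.

**Lemma 1** *Under Assumption G, the following holds with probability at least $1-1/\ell$. For every $K\le(N/\ell^{13})^k$ and all probability distributions $G_1,\dots,G_K$ on $\mathbb R^k$, the set*
$$B=\{s:\ G_z(y\text{ matches }s)\ge\ell^{-4k}\text{ for some }z\}$$
*satisfies $\mu(B)\le2/\ell$.*

**Proof:** Let $\chi(s)$ be the $\mu$-measure of the states $\tilde s$ such that some vector matches both $s$ and $\tilde s$. We bound $E\chi(s)$ by considering two kinds of $\tilde s$.

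First consider those with a patch that meets a patch at $s$. At most $\sum_{j<k}b^j\le\ell^k$ states $v$ lie in patches at $s$. Since $\mu=\mu P^j$, the states that reach $v$ by $j$ transitions, each of probability at least $\ell^{-4}$, have measure at most $\ell^{4j}\mu(v)$. Summing over $j<k$ and over $v$ gives measure at most $\ell^{5k}N^{-k}$.

For any other $\tilde s$, a common match requires two disjoint patches whose rewards agree coordinatewise to within $2/N$. By independence, this has probability at most $\ell^{4k}(4\ell/N)^k\le\ell^{6k}N^{-k}$. Hence $E\chi(s)\le\ell^{7k}N^{-k}$.

By Markov's inequality, with probability at least $1-1/\ell$,
$$\sum_s\mu(s)\chi(s)\le\ell^{7k+1}N^{-k}.$$
Fix such a task, and call $s$ *typical* if $\chi(s)\le\ell^{7k+2}N^{-k}$. The other states have measure at most $1/\ell$.

If $y$ matches a typical $s$, then the states matched by $y$ have total measure at most $\chi(s)$. So for each $z$,
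$$\sum_{s\text{ typical}}\mu(s)\,G_z(y\text{ matches }s)\le\ell^{7k+2}N^{-k}.$$
The typical states in $B$ therefore have measure at most $K\ell^{11k+2}N^{-k}\le\ell^{2-2k}\le1/\ell$. □

**Lemma 2** *Let $C_1,C_2,\dots$ be random sets with $S_t\in C_t$ and $|C_t|\le M$. Suppose that, given $(S_t,C_t)$, the state $S_{t+1}$ has law $P(\cdot|S_t)$. Then*
$$\omega(M)\le\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(C_{t+1}\ne C_t).$$

**Proof:** Let $J$ be independent and uniform on $\{1,\dots,T\}$, and put $x_U(s)=\Pr(C_J=U,\,S_J=s)$. These measures are feasible in (1), and $(x_UP)(s')=\Pr(C_J=U,\,S_{J+1}=s')$. The objective is thus the total variation distance between the laws of $(C_J,S_J)$ and $(C_J,S_{J+1})$. Their distances from the law of $(C_{J+1},S_{J+1})$ are at most $1/T$ and $\Pr(C_{J+1}\ne C_J)$, respectively. □

### Proof of Theorem 1(a)

Let $I_t$ be the active option, and start with $\Pr(I_1=i\mid S_1=s)=x_i(s)/\mu(s)$. We claim that $\Pr(I_t=i,\,S_t=s)=x_i(s)$ for all $t$.

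In one step, the mass that arrives at $s'$ and continues with option $i$ is $\min(x_i,x_iP)(s')$. Because $\mu P=\mu$, the mass that terminates at $s'$ is
$$\sum_i(x_iP-x_i)_+(s')=\sum_j(x_j-x_jP)_+(s').$$
The restart rule therefore restores $x_j(s')$ for each $j$, proving the claim. The probability of termination at each step is $\sum_i\|(x_iP-x_i)_+\|_1=\omega(M)$.

Number the states of each room $U_i$. Its map has one row for each $s\in U_i$, padded to $M$ rows. The row records $r(s)$, rounded to the midpoint of one of $N$ equal intervals, and has $b$ slots. For each pair $(a,s')$ with $s'\in U_i$ and $P(s'|s,a)>0$, one slot records:

- the action $a$;
- the number of $s'$;
- the value $P(s'|s,a)\kappa_i(s')$, rounded down to a multiple of $1/\ell$.

A slot, possibly blank, has at most $bM(\ell+1)+1\le\ell^3$ values. Let $Z_t$ be the map of $U_{I_t}$ together with the number of $S_t$. It takes at most $M(N\ell^{3b})^M\le(N\ell^{4b})^M$ values and determines the reward to within $1/N$.

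Under action $a$, the model moves within the same map with the recorded probabilities and assigns the remaining mass arbitrarily. Given $(H_t,I_t,A_t)$, both the true law of $Z_{t+1}$ and the predicted law dominate the recorded probabilities. Their distance is thus at most the conditional termination probability plus $b/\ell$.

Averaging out $I_t$ gives an encoder as in Definition 1. By convexity, it does not increase the expected distance. Hence $\epsilon_t\le\omega(M)+b/\ell$. □

### Proof of Theorem 1(b)

Fix a task satisfying Lemma 1 and an abstraction with $K\le(N/\ell^{13})^k$. Write $\bar P(\cdot|z)$ for the average of $\bar P(\cdot|z,a)$ over actions, and put $m_t=\mathrm{Law}(Z_{t+1}\mid H_t)$.

*Step 1: Couple the trajectory with the model.* Using a fresh independent coin, declare the step from $t$ to $t+1$ *predicted* with probability
$$\min\{1,\ \bar P(Z_{t+1}|Z_t)/m_t(Z_{t+1})\}.$$
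Given $H_t$ and the earlier coins, the probability that the step is predicted and $Z_{t+1}=z'$ is $\min\{m_t(z'),\bar P(z'|Z_t)\}$. By convexity, the step is therefore unpredicted with probability
$$E\,\mathrm{TV}(m_t,\bar P(\cdot|Z_t))\le\epsilon_t .$$
Induction on $j$ also gives
$$\Pr(\text{the next }j\text{ steps are predicted and }Z_{t+j}=z'\mid H_t)\le\bar P^j(z'|Z_t). \tag{2}$$

*Step 2: Guess rewards from the model.* Define a distribution $g_z$ on $\mathbb R$ as follows. Choose $j$ uniformly from $\{0,\dots,\ell-1\}$, draw $z'\sim\bar P^j(\cdot|z)$, and output $\bar r(z')$. Let $G_z$ be the law of $k$ independent draws from $g_z$, and let $B$ be the set in Lemma 1.

Suppose that, given $H_t$, a state $v$ is reached within $\ell-1$ steps, all predicted, with probability at least $p$. Whenever the trajectory is at $v$, the abstract reward is within $1/N$ of $r(v)$. Summing (2) over $j$ and over the abstract states with such a reward gives
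$$g_{Z_t}\big([r(v)-1/N,\ r(v)+1/N]\big)\ge p/\ell. \tag{3}$$

*Step 3: Grow a room from $H_t$.* For $W\ni S_t$ and $v\notin W$, let $F_t(W,v)$ be the following event: the trajectory first leaves $W$ within $\ell-1$ steps after time $t$, it does so at $v$, and all steps up to and including the exit are predicted.

Start from $W=\{S_t\}$. While $|W|<k$ and some $v\notin W$ has $\Pr(F_t(W,v)\mid H_t)\ge\ell^{-3}$, add the first such $v$ in a fixed order. Since
$$\Pr(F_t(W,v)\mid H_t)\le\ell\max_{w\in W}P(v|w),$$
each added state is entered from an earlier one with probability at least $\ell^{-4}$. There are two outcomes.

- The set reaches size $k$. Its states then form a patch at $S_t$. By (3), $G_{Z_t}$ matches $S_t$ with probability at least $\ell^{-4k}$, so $S_t\in B$. Put $W_t=\{S_t\}$.
- The procedure stops earlier. Put $W_t=W$. There are at most $bM\le\ell^2$ possible exit states $v$, and each event $F_t(W_t,v)$ has conditional probability below $\ell^{-3}$.

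In both cases $|W_t|\le M$. Since $S_t\sim\mu$, the event $F_t=\bigcup_{v\notin W_t}F_t(W_t,v)$ satisfies
$$\Pr(F_t)\le\mu(B)+1/\ell\le3/\ell. \tag{4}$$

*Step 4: Count the switches.* At time 1, load the room $C_1=W_1$. At time $t+1$, load $C_{t+1}=W_{t+1}$ if the last step was unpredicted, if $\ell$ divides $t+1$, or if $S_{t+1}\notin C_t$. Otherwise keep $C_{t+1}=C_t$. The set $C_t$ depends only on $H_t$ and the earlier coins, so Lemma 2 applies.

Suppose a load occurs for the third reason alone, and let $u$ be the time of the preceding load. At most $\ell-1$ steps have passed since $u$, and all were predicted. Hence $F_u$ occurred. Each time $u$ accounts for at most one such load.

By (4), the expected number of loads at times $2,\dots,T+1$ is at most
$$\sum_{t=1}^T\epsilon_t+\frac{T+1}{\ell}+\frac{3T}{\ell}.$$
Lemma 2 now shows that $\omega(M)$ is at most the error plus $4/\ell$. □

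### Proof of Theorem 2

*(a)* Take an optimal $D$. Form the map of $U_D(s)$ as in Theorem 1(a), recording the transitions outside $D$ with rounded probabilities $P(v'|v,a)$. Root it at $s$. Put two states in one block when their rooted maps are isomorphic. The earlier count bounds the number of blocks.

If a transition $(s,s')$ is not a doorway, the rooted map of $s'$ is obtained from that of $s$ by moving the root and deleting what is no longer reachable. The block of $s$ therefore determines the target block of every recorded transition from $s$. Use the recorded probabilities as the model, with the remaining mass assigned arbitrarily. The error is at most the mean unrecorded mass, which is at most $Q(D)+b/\ell$.

*(b)* Fix a task satisfying Lemma 1 and a memoryless abstraction of error $\epsilon$. Put $m_s=\sum_{s'}P(s'|s)e_{s'}$, and average $\bar P$ over actions as before. Convexity gives
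$$\sum_{s,z}\mu(s)e_s(z)\,\mathrm{TV}(m_s,\bar P(\cdot|z))\le\epsilon .$$

Draw one label $\zeta_s\sim e_s$ for each state, independently. Let $D$ consist of the transitions $(s,s')$ with $s\ne s'$ for which
$$P(s'|s)<1/\ell\qquad\text{or}\qquad\bar P(\zeta_{s'}|\zeta_s)<e_{s'}(\zeta_{s'})/\ell^2 .$$
Those satisfying the first condition have mass at most $b/\ell$. For the others we have $m_s\ge e_{s'}/\ell$, so $\zeta_{s'}$ lies in
$$Y=\{z':\bar P(z'|\zeta_s)<m_s(z')/\ell\}.$$
Given $\zeta_s$, the expected total probability of these transitions out of $s$ is at most
$$m_s(Y)\le\mathrm{TV}(m_s,\bar P(\cdot|\zeta_s))+1/\ell .$$
Thus $E\,Q(D)\le\epsilon+(b+1)/\ell$.

We next show that few states have large rooms. A *parent function* assigns an index $p(i)<i$ to each $i=2,\dots,k$. Define $G_z$ by choosing a parent function uniformly, setting $z_1=z$, drawing $z_i\sim\bar P(\cdot|z_{p(i)})$ in turn, and outputting $(\bar r(z_i))_{i\le k}$. Let $B$ be the set in Lemma 1.

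If $|U_D(s)|\ge k$, there are a patch at $s$ and a parent function such that each $(v_{p(i)},v_i)$ is a transition outside $D$. Fix both and condition on $\zeta_s=z_1=z$. The probability that these transitions all avoid $D$ is at most
$$
\ell^{2(k-1)}\sum_{\substack{z_i\in\operatorname{supp}e_{v_i}\\ 2\le i\le k}}\ \prod_{i=2}^k\bar P(z_i|z_{p(i)})
\;\le\;\ell^{2(k-1)}\,G_z(y\text{ matches }s\mid p).
$$
Here we used that avoiding $D$ forces $e_{v_i}(z_i)\le\ell^2\bar P(z_i|z_{p(i)})$, and that each label in $\operatorname{supp}e_v$ has abstract reward within $1/N$ of $r(v)$.

There are $(k-1)!$ parent functions, each compatible with at most $b^{k-1}$ patches. Hence
$$\Pr(|U_D(s)|\ge k\mid\zeta_s=z)\le\ell^{4(k-1)}G_z(y\text{ matches }s),$$
which is at most $\ell^{-4}$ for $s\notin B$. The states with $|U_D(s)|>M$ therefore have expected measure at most $3/\ell$.

Add all transitions out of those states to $D$. Their rooms become singletons and no other room grows. Taking expectations gives $\rho(M)\le\epsilon+(b+4)/\ell$. □

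### Proof of Theorem 3

Call a set *rooted* if all its states are reachable inside it from one member. A depth-first traversal specifies such a set, so there are at most $n(b+1)^{2M}$ rooted sets of size at most $M$. We show that rooted supports suffice in (1).

Let $x$ be one term of a decomposition. Put $y=(x-xP)_+$, so that the cost of $x$ is $\|y\|_1$. Let $R(s'|s)=P(s'|s)\kappa(s')$, where $\kappa$ is the continuation probability of $x$. Then $x=y+xR$, and iteration gives
$$x=x^\infty+\sum_sx^s,\qquad x^s=y(s)\sum_{j\ge0}\mathbf 1_sR^j,\qquad x^\infty=x^\infty R ,$$
where $\mathbf 1_s$ is the unit mass at $s$.

Each nonzero $x^s$ has rooted support within $\operatorname{supp}x$. Its cost is at most $y(s)$, because $x^s\le y(s)\mathbf 1_s+x^sP$. Also $x^\infty\le x^\infty P$, and the total masses agree, so $x^\infty$ is stationary. It splits at no cost over closed irreducible classes, which are rooted. Finally, merging terms with the same support does not increase the cost.

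It therefore suffices to have nonnegative variables $x_U(s)$ and $y_U(s)$ for each rooted $U$ with $|U|\le M$ and each $s\in U$. The program minimizes $\sum_{U,s}y_U(s)$ subject to $\sum_Ux_U=\mu$ and $y_U\ge x_U-x_UP$ on $U$.

For hardness, we use that deciding whether the vertices of a graph of maximum degree four can be partitioned into triangles is NP-complete [24]. Given such a graph with $m$ edges, let the chain move to each neighbor with probability $1/4$ and otherwise stay in place. Take $\mu$ uniform.

If all rooms have at most three states, each vertex keeps at most two transitions to neighbors. Hence $\rho(3)\ge(2m-2n)/(4n)$, and equality requires that every vertex keep two. In that case, if $s$ keeps $u$ and $v$, its room is $\{s,u,v\}$. Then $u$ must keep $s,v$, and $v$ must keep $s,u$. So equality yields a partition into triangles, and any such partition yields equality. □

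### Proof of Theorem 4

*(a)* For the first bound, take an optimal $D$ and load $U_D(S_t)$ initially and after every doorway crossing. For the second, put $L=\lfloor\log_bM\rfloor$. Every $L$ steps, load the at most $b^L$ states reachable in fewer than $L$ steps. Apply Lemma 2 in both cases.

*(b)* Take a feasible $D$ and add the reverse of each doorway, which at most doubles its mass. The remaining components have at most $M$ states, and all transitions leaving them are doorways. Summing their flows gives $2Q(D)\ge cM^{-\beta}$.

For $|U|\le M$, let $u(s)$ be the expected time to leave $U$ from $s$. It is finite because every nonempty subset of $U$ has positive flow. We have $u=0$ outside $U$ and $u-Pu=1$ on $U$. For $x\ge0$ supported on $U$,
$$\|x\|_1=\sum_s(x-xP)(s)\,u(s)\le\tau(M)\,\|(x-xP)_+\|_1 .$$
Summing over an optimal decomposition gives $1\le\tau(M)\omega(M)$.

To bound $u$ we use a standard level-set argument (compare [25]). Order its values as $u_1\ge u_2\ge\cdots$, extended by zeros. For $m\le|U|$, let $W$ contain the first $m$ states. By symmetry,
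$$\sum_{s\in W,\,s'\notin W}P(s'|s)\,(u(s)-u(s'))=m .$$
Put $f=cm^{1-\beta}$ and $m'=m+\lfloor f/2\rfloor+1$. Each state receives flow at most one, so flow at least $f/2$ goes to states of rank at least $m'$. Therefore $u_m-u_{m'}\le2m^\beta/c$.

Iterate $m\mapsto m'$ from $m=1$ until $m>|U|$. At most $3\cdot2^{\beta j}/c$ iterates lie in $[2^j,2^{j+1})$, and each lowers $u$ by at most $4\cdot2^{\beta j}/c$. Summing over $j$ proves the bound.

*(c)* A set of at most $M$ points misses a coordinate hyperplane in each direction, so it embeds in $\mathbb Z^h$ with the same adjacencies. A finite set $W\subset\mathbb Z^h$ has at least $2h|W|^{1-1/h}$ boundary edges [26]. Thus (b) applies with $c=1$ and $\beta=1/h$, giving $\rho(M)=\Omega(M^{-1/h})$ and $\tau(M)=O(M^{2/h})$. Cutting the torus into boxes gives $\rho(M)=O(M^{-1/h})$.

Take a set and starting point attaining $\tau(M)$, and load a translate at each exit. Lemma 2 and the elementary renewal theorem give $\omega(M)\le1/\tau(M)$, so equality holds.

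For the walk $X_t$ on $\mathbb Z^h$, the process $|X_t|^2-t$ is a martingale. Leaving the open ball of radius $R$ from its center therefore takes at least $R^2$ steps in expectation. This gives $\tau(M)=\Omega(M^{2/h})$, and $\tau(M)\ge(1-o(1))M/\pi$ when $h=2$.

For the matching upper bound we adapt the classical symmetrization argument. We use Carleman's inequality for condensers [27]: if $F$ is a nonzero, compactly supported Lipschitz function on $\mathbb R^2$ and $0\le a<a'$, then
$$\operatorname{area}\{F\ge a'\}\le\operatorname{area}\{F>a\}\,\exp\!\Big(-\frac{4\pi(a'-a)^2}{\int|\nabla F|^2}\Big). \tag{5}$$

Let $U$ and $s$ attain $\tau(M)$. Let $g(v)$ be the expected number of visits to $v$ before leaving $U$, so that $g-Pg=\mathbf 1_s$ on $U$ and $g=0$ elsewhere. With $\nu(t)=|\{v:g(v)>t\}|$, we have $\tau(M)=\int_0^\infty\nu(t)\,dt$.

Fix $t>0$ and put $f=\min(g,t)/t$. Summation by parts over lattice edges gives
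$$\sum(\nabla f)^2\le\frac1t\sum\nabla f\,\nabla g=\frac{4f(s)}t\le\frac4t .$$
Split each unit square along a diagonal and interpolate $f$ linearly to obtain $F$. Then $\int|\nabla F|^2=\sum(\nabla f)^2$.

Fix $0<\sigma<1/4$. At most $J=8/(t\sigma^2)$ squares have a side on which $|\nabla f|>\sigma$. On every other square, $F$ is within $2\sigma$ of its value at the lower left corner. Applying (5) with $a=2\sigma$ and $a'=1-2\sigma$ gives
$$\nu(t)-J\le(M+J)\,e^{-\pi(1-4\sigma)^2t}.$$
Letting $M\to\infty$ and then $\sigma\to0$ shows that $\limsup\nu(t)/M\le e^{-\pi t}$.

It remains to bound the tail of the integral. The function $w=(g-t_0)_+$ satisfies $w-Pw\le\mathbf 1_s$ on its support. By the maximum principle, it is at most the expected visit count of the walk from $s$ killed on leaving that support. Part (b) then gives
$$\int_{t_0}^\infty\nu(t)\,dt=\sum_vw(v)\le24\,\nu(t_0).$$
Since $\nu(t)\le M$, the reverse Fatou lemma on $[0,t_0]$ yields
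$$\limsup_{M\to\infty}\tau(M)/M\le1/\pi+24e^{-\pi t_0}.$$
Letting $t_0\to\infty$ completes the proof. □

## REFERENCES

[1] M. Asadi and M. Huber, "Learning state and action hierarchies for reinforcement learning using autonomous subgoal discovery and action-dependent state space partitioning," Tech. Rep. CSE-2005-12, Univ. of Texas at Arlington, 2005.

[2] R. Sutton, D. Precup and S. Singh, "Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning," *Artificial Intelligence*, 1999.

[3] J. Subramanian, A. Sinha, R. Seraj and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *JMLR*, 2022.

[4] T. Ni et al., "Bridging state and history representations: Understanding self-predictive RL," *ICLR*, 2024.

[5] T. Dean, R. Givan and S. Leach, "Model reduction techniques for computing approximately optimal solutions for Markov decision processes," *UAI*, 1997.

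[6] J. Harb, P.-L. Bacon, M. Klissarov and D. Precup, "When waiting is not an option: Learning options with a deliberation cost," *AAAI*, 2018.

[7] J. Schmidhuber, "Learning complex, extended sequences using the principle of history compression," *Neural Computation*, 1992.

[8] J. Zacks et al., "Event perception: A mind-brain perspective," *Psychological Bulletin*, 2007.

[9] C. Gumbsch, M. Butz and G. Martius, "Sparsely changing latent states for prediction and planning in partially observable domains," *NeurIPS*, 2021.

[10] A. McGovern and A. Barto, "Automatic discovery of subgoals in reinforcement learning using diverse density," *ICML*, 2001.

[11] Ö. Şimşek, A. Wolfe and A. Barto, "Identifying useful subgoals in reinforcement learning by local graph partitioning," *ICML*, 2005.

[12] A. Solway et al., "Optimal behavioral hierarchy," *PLoS Computational Biology*, 2014.

[13] Y. Jinnai, D. Abel, D. Hershkowitz, M. Littman and G. Konidaris, "Finding options that minimize planning time," *ICML*, 2019.

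[14] Z. Wen et al., "On efficiency in hierarchical reinforcement learning," *NeurIPS*, 2020.

[15] E. Even-Dar and Y. Mansour, "Approximate equivalence of Markov decision processes," *COLT*, 2003.

[16] S. Kiefer and Q. Tang, "Approximate bisimulation minimisation," arXiv:2110.00326, 2021.

[17] M. Hutter, "Extreme state aggregation beyond MDPs," arXiv:1407.3341, 2014.

[18] D. Abel et al., "State abstraction as compression in apprenticeship learning," *AAAI*, 2019.

[19] F. Rosas, "Adaptive state-action abstractions via rate-distortion," arXiv:2606.06123, 2026.

[20] W. Paul, N. Pippenger, E. Szemerédi and W. Trotter, "On determinism versus non-determinism and related problems," *FOCS*, 1983.

[21] G. Elek, "Finite graphs and amenability," *J. Functional Analysis*, 2012.

[22] L. Lovász, "Hyperfinite graphings and combinatorial optimization," arXiv:1709.03179, 2017.

[23] Á. Backhausz and B. Szegedy, "On large girth regular graphs and random processes on trees," *Random Structures & Algorithms*, 2018.

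[24] J. van Rooij, M. van Kooten Niekerk and H. Bodlaender, "Partition into triangles on bounded degree graphs," *Theory of Computing Systems*, 2013.

[25] I. Benjamini and G. Kozma, "A resistance bound via an isoperimetric inequality," *Combinatorica*, 2005.

[26] L. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, 1949.

[27] G. Pólya and G. Szegő, *Isoperimetric Inequalities in Mathematical Physics*, Princeton Univ. Press, 1951.
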